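# A Short Proof of the Greedy Bound for Probing the Minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that must use one of several uncertain options can often pay to observe some of them first. Suppose the options are independent random variables with values in $[0,M]$, each costs at most the budget $C$ to observe, and the observed set is chosen in advance. Goel, Guha and Munagala showed that a greedy algorithm comes within a factor $1+\epsilon$ of the best expected minimum attainable with budget $C$, once its spending passes $C\big(\log\log\frac MV+\log\frac1{\log(1+\epsilon)}\big)$. Here $V$ is the expected minimum of all the variables.

In this paper, we give a short, self-contained proof of this theorem, for the same algorithm and with the same constants. It rests on the fact that a product of numbers in $[0,1]$ is at most any one of its factors. We also recover their guarantees for finite supports, bounded integer domains and log-concave tails, using a different start set that needs no linear programming.

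## 1 Introduction

Consider a client that can send a request to any of several servers. It knows the distribution of each server's delay and can afford to measure only a few of them. Afterwards it uses the fastest server it measured. The choice of measurements was formalized in [Goel *et al.* 2010] as the MINIMUM-ELEMENT problem.

**Problem 1.** *The input consists of the distributions of independent non-negative random variables $X_1,\dots,X_n$, a cost $c_i$ for observing each $X_i$, and a budget $C$. Among the sets $S$ of total cost at most $C$, find one that minimizes $f(S)=\mathbf E[\min_{i\in S}X_i]$.*

The usefulness of a variable depends on which others are observed with it.

**Example 1.1.** *Let $X_1=X_2=1$ always, and let $X_3$ and $X_4$ each be $0$ or $3$ with equal probability. Two probes are allowed. The two safe variables give value $1$, the two risky ones give $3/4$, and one of each gives $1/2$.*

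Goel, Guha and Munagala proved that no constant-factor approximation can respect the budget unless P = NP. They therefore asked how far the budget must be raised to get within a factor $1+\epsilon$ of the optimal value $X^*$ for budget $C$.

### 1.1 Results

Throughout, the variables are independent and non-negative, $0<c_i\le C$, and $\gamma_\epsilon=\log\frac1{\log(1+\epsilon)}$.

The main theorem of [Goel *et al.* 2010] is their Theorem 4.4, on whose analysis their other approximation guarantees are built. For variables in $[0,M]$ with $V=\mathbf E[\min_iX_i]$, it states that the greedy algorithm with cost bound $C(\log\log\frac MV+\gamma_\epsilon)$ reaches value at most $(1+\epsilon)X^*$. As in their algorithm, the last variable selected may cross the cost bound.

The original proof expands $f$ in tail probabilities and rewrites a difference of products as a double sum over pairs of intervals. It finds the sign of each term from the monotonicity of two sequences, deduces that $\log\frac1f$ is submodular, and then cites a theorem on submodular maximization.

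We instead take expectations in one pointwise inequality. This compares the greedy step with the whole optimal set at once, and the usual greedy recurrence finishes the proof. The argument needs no tail expansion, double sum or theory of submodular functions. Lemma 3.1 and Theorem 3.2 contain all of it.

Section 4 is not needed for the main theorem. It treats the three further guarantees of [Goel *et al.* 2010], obtaining value at most $(1+\epsilon)X^*$, for $0<\epsilon\le1$, at the following total costs.

1. If the variables take values in a common set of size $m$, the cost is at most $C(2H_m+\log\log 2m+\gamma_\epsilon+1)$, where $H_m$ is the harmonic number.
2. If they take values in $\{0,1,\dots,M\}$, the cost is at most $C(\log\log 2M+\gamma_\epsilon+3)$.
3. If their tails $\Pr[X_i\ge r]$ are log-concave, the cost is at most $C(\gamma_\epsilon+4)$.

The original proofs of the first two guarantees rely on a rounding theorem for linear programs, and that of the third on a truncation lemma. Here one combinatorial procedure supplies a start set for the greedy algorithm in all three cases.

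### 1.2 Related Work

The problem, the greedy rule and the submodularity of $\log\frac1f$ are due to [Goel *et al.* 2010]. Lemma 3.1 is an equivalent form of that submodularity statement, and our contribution is its proof. Their double sum is the standard proof of Chebyshev's sum inequality. Our argument is closer in spirit to the proof in [Esary *et al.* 1967] that a single random variable is associated. The greedy recurrence goes back to [Nemhauser *et al.* 1978].

Starting the greedy algorithm from the solution of a covering program in the logarithms of tail probabilities is also an idea of [Goel *et al.* 2010]. Start sets for greedy minimization are studied more generally in [Boutsidis *et al.* 2015]. In work on the adaptive problem, [Wang *et al.* 2022] handle a single tail probability as a knapsack problem.

For covering integer programs with $k$ rows, [Kolliopoulos and Young 2005] obtained ratio $O(\log k)$ by rounding a relaxation strengthened with the knapsack-cover inequalities of [Carr *et al.* 2000]. That approach was made faster and simpler in [Chekuri and Quanrud 2019].

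The closest result to our Lemma 4.1 is the primal-dual algorithm of [Hong and Kao 2018] for hypergraph vertex cover with $k$ covering constraints. For edges of size one, their problem is a covering program with coefficients written in unary, and their ratio is $2H_k$. We do not claim this ratio as new, and give a direct proof of it for real coefficients. The proof combines the knapsack argument of [Carnes and Shmoys 2008], the withdrawal of offers from [Jain *et al.* 2003], and the harmonic bound of [Chvátal 1979].

## 2 Minimum-Element: Preliminaries

The variables $X_1,\dots,X_n$ are independent and non-negative, with finite means. They need not be discrete. The costs satisfy $0<c_i\le C$, and logarithms are natural.

**Notation:** Write $[n]=\{1,\dots,n\}$, $S+i=S\cup\{i\}$ and $c(S)=\sum_{i\in S}c_i$. Let $Y_S=\min_{i\in S}X_i$, so that $f(S)=\mathbf E[Y_S]$. If the variables are bounded by $M$, put $Y_\emptyset=M$. Otherwise $f$ is used only on non-empty sets. Adding variables to a set never increases $f$.

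Fix a non-empty optimal set $S^*$ for budget $C$, and let $X^*=f(S^*)$ and $V=f([n])$. Then
$$V\le X^*\le\min_i\mathbf E[X_i].$$
If $V=0$, independence forces some $X_i$ to vanish almost surely, and that variable alone is optimal. If $V=M$, every set is optimal. We exclude these two trivial cases.

## 3 Greedy Algorithm

Figure 1 shows the algorithm, with a start set $S^0$ as a parameter. The case $S^0=\emptyset$ is the greedy algorithm of [Goel *et al.* 2010].

> GREEDY$(S^0,\tilde C)$
>
> 1. $S\leftarrow S^0$.
> 2. While $c(S\setminus S^0)\le\tilde C$ and $S\ne[n]$, add to $S$ an index $q\notin S$ that maximizes $\dfrac{\log f(S)-\log f(S+q)}{c_q}$.
> 3. Output $S$.

*Figure 1: The greedy algorithm.*

The only property of $f$ that we need, besides monotonicity, is the following.

**Lemma 3.1.** *For disjoint sets $S$ and $T$,*
$$\frac{f(S\cup T)}{f(S)}\ \ge\ \prod_{i\in T}\frac{f(S+i)}{f(S)}.$$

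*Proof.* We may assume $T\neq\emptyset$. For $x\ge0$, let $h(x)=\mathbf E[\min(Y_S,x)]/f(S)$, a number in $[0,1]$. In every outcome,
$$h(Y_T)\ \ge\ \prod_{i\in T}h(X_i),$$
because the left side is one of the factors on the right. Take expectations. By independence, the left side gives $f(S\cup T)/f(S)$, and the right side gives $\prod_{i\in T}\mathbf E[h(X_i)]=\prod_{i\in T}f(S+i)/f(S)$. $\square$

**Theorem 3.2.** *Let $\epsilon>0$ and $\kappa>1$, and suppose $f(S^0)\le\kappa X^*$. With cost bound $\tilde C=C(\log\log\kappa+\gamma_\epsilon)$, GREEDY outputs a set of value at most $(1+\epsilon)X^*$.*

*In particular, for variables in $[0,M]$, this holds with $S^0=\emptyset$ and $\tilde C=C(\log\log\frac MV+\gamma_\epsilon)$.*

*Proof.* Let $d(S)=\log(f(S)/X^*)$. Suppose a step adds $q$ to $S$, and let $\theta=(d(S)-d(S+q))/c_q\ge0$. Using in turn $f(S\cup S^*)\le X^*$, Lemma 3.1 and the choice of $q$, we get
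$$d(S)\ \le\ \log\frac{f(S)}{f(S\cup S^*)}\ \le\ \sum_{i\in S^*\setminus S}\log\frac{f(S)}{f(S+i)}\ \le\ \sum_{i\in S^*\setminus S}\theta c_i\ \le\ \theta C.$$
Hence $d(S+q)\le(1-c_q/C)\,d(S)$. Since $0\le1-c_q/C\le e^{-c_q/C}$ and $d(S^0)\le\log\kappa$, induction gives
$$d(S)\le e^{-c(S\setminus S^0)/C}\log\kappa$$
throughout the run. If the algorithm stops with $c(S\setminus S^0)>\tilde C$, then $d(S)\le e^{-\tilde C/C}\log\kappa=\log(1+\epsilon)$. Otherwise it stops with $S=[n]$, and $f(S)=V\le X^*$.

The second assertion follows from $f(\emptyset)=M\le\frac MVX^*$. $\square$

The second assertion is Theorem 4.4 of [Goel *et al.* 2010].

**Note:** In both their algorithm and Figure 1, the cost is tested before a variable is added. For $\tilde C\ge0$, the added variables therefore cost at most $\tilde C$ without the last one, and at most $\tilde C+C$ with it. Some overshoot is unavoidable. Take one variable of cost $C$ that equals $M$ with probability $(1+\epsilon)^{-2}$ and is $0$ otherwise. Then $\tilde C=C\log2<C$, while the empty set has value $(1+\epsilon)^2X^*$.

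## 4 Approximation Algorithms from Start Sets

Theorem 3.2 depends on $\kappa$ only through $\log\log\kappa$, so a crude start set is enough. We find one by requiring a few of the tail bounds that Markov's inequality gives for $S^*$.

### 4.1 Covering Algorithm

A *covering integer program* with $k$ rows has real coefficients $A_{ji}\ge0$ and demands $b_j$. It asks for a cheapest set $S\subseteq[n]$ of columns with $\sum_{i\in S}A_{ji}\ge b_j$ for every row $j$. Given a current set $S$, let $r_j=b_j-\sum_{i\in S}A_{ji}$, and call row $j$ *active* if $r_j>0$.

> COVER
>
> Start at time $0$, with $S=\emptyset$ and all offers zero. While some row is active:
>
> 1. Let time run, with each active row $j$ raising its offer to each column $i\notin S$ at rate $\min(1,A_{ji}/r_j)$. Pause as soon as the offers to some $q\notin S$ total $c_q$.
> 2. The active rows pay their offers to $q$, and $q$ joins $S$.
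> 3. Rows that are no longer active withdraw their unpaid offers.
>
> Output $S$.

*Figure 2: The covering algorithm.*

**Lemma 4.1.** *If $O$ is a feasible set, COVER outputs a feasible set of cost at most $2H_k\,c(O)$. It runs for at most $n$ rounds, each using a number of arithmetic operations linear in $kn$.*

*Proof.* For an active row $j$, feasibility of $O$ gives $\sum_{i\in O\setminus S}A_{ji}\ge r_j$. So row $j$ raises its offers to the columns of $O$ at total rate at least $1$. In particular, every round ends and adds a column. Rates are constant within a round, which gives the operation count.

Let $\alpha_j$ be the time at which row $j$ stops being active, or $0$ if it never is active. Number the rows so that $\alpha_1\ge\dots\ge\alpha_k$.

*First, $\alpha_j\le c(O)/j$.* At any time $s<\alpha_j$, rows $1,\dots,j$ are still active, so together they have offered at least $js$ to the columns of $O$. None of these offers has been withdrawn. Thus their offers to a column $i$, paid or unpaid, total at most $c_i$, and $js\le c(O)$.

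*Second, row $j$ pays at most $2\alpha_j$.* Fix a moment when $j$ is active, with residual $r_j$. Let $i_1,\dots,i_l$ be the columns it has yet to pay for, in the order in which they join $S$. The row is still active just before $i_l$ joins, so $A_{ji_1}+\dots+A_{ji_{l-1}}<r_j$. Its present rates to $i_1,\dots,i_{l-1}$ therefore sum to at most $1$, and its rate to $i_l$ is at most $1$. So the offers that it eventually pays grow at total rate at most $2$, for a time $\alpha_j$.

The payments add up to $c(S)$, and hence $c(S)\le2\sum_j\alpha_j\le2H_k\,c(O)$. $\square$

**Start sets.** Given $\tau\ge V$ and a set $R$ of $k$ positive thresholds, consider the constraints
$$t\prod_{i\in S}\Pr[X_i\ge t]\ \le\ \tau\qquad\text{for all }t\in R.\tag{1}$$
They imply $t\Pr[Y_S\ge t]\le\tau$. After taking logarithms they form a covering program, with coefficients $-\log\Pr[X_i\ge t]$ and demands $\log(t/\tau)$. We drop rows with non-positive demand and replace any infinite coefficient by its row's demand.

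By Markov's inequality, $[n]$ satisfies (1), and so does $S^*$ if $\tau\ge X^*$. In the latter case COVER returns a set of cost at most $2H_kC$.

Run COVER for each $\tau=V,2V,4V,\dots$ up to $2\min_i\mathbf E[X_i]$. The thresholds may depend on $\tau$. Among the outputs of cost at most $2H_kC$, let $S^0$ have the least value. One of the trials has $X^*\le\tau<2X^*$. Calling its output $B$, we have $f(S^0)\le f(B)$.

Suppose that $f(B)\le\kappa X^*$ with $\kappa\ge1+\epsilon$. By Theorem 3.2 and the note after it, GREEDY started from $S^0$ reaches value at most $(1+\epsilon)X^*$ at total cost at most
$$C\,(2H_k+\log\log\kappa+\gamma_\epsilon+1).\tag{2}$$

The number of arithmetic operations, logarithms and evaluations of $f$ and the tails is polynomial in $n$, $k$ and $\log(\min_i\mathbf E[X_i]/V)$. For explicitly listed rational distributions, this is polynomial in the input length.

It remains to choose $R$ and bound $f(B)$ in each case. Below, $\tau$ is the trial value that produced $B$.

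### 4.2 Finite and Integer Domains

The next two results give the guarantees of Theorems 5.5 and 5.6 of [Goel *et al.* 2010].

**Theorem 4.2.** *Suppose the variables take values in a common set of size $m$, and $0<\epsilon\le1$. The algorithm above finds a set of value at most $(1+\epsilon)X^*$ and cost at most $C(2H_m+\log\log 2m+\gamma_\epsilon+1)$.*

*Proof.* Let $R$ consist of the positive values, and take $M$ to be the largest. By (1),
$$f(B)=\sum_{t\in R}t\Pr[Y_B=t]\le m\tau\le2mX^*.$$
Apply (2) with $k\le m$ and $\kappa=2m$. $\square$

**Theorem 4.3.** *Suppose the variables take values in $\{0,1,\dots,M\}$, and $0<\epsilon\le1$. The algorithm above finds a set of value at most $(1+\epsilon)X^*$ and cost at most $C(\log\log 2M+\gamma_\epsilon+3)$.*

*Proof.* Let $R=\{1\}$. By (1), $f(B)\le M\Pr[Y_B\ge1]\le M\tau\le2MX^*$. Apply (2) with $k=1$ and $\kappa=2M$. $\square$

### 4.3 Log-concave Distributions

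**Theorem 4.4.** *Suppose each tail $r\mapsto\Pr[X_i\ge r]$ is log-concave on $[0,\infty)$, and $0<\epsilon\le7$. The algorithm above finds a set of value at most $(1+\epsilon)X^*$ and cost at most $C(\gamma_\epsilon+4)$.*

*Proof.* Let $R=\{2\tau\}$ in each trial. The empty set violates (1), so every output of COVER is non-empty. The function $F(r)=\Pr[Y_B\ge r]$ is a product of log-concave functions and is therefore log-concave. Since $F(0)=1$ and $F(2\tau)\le\frac12$, we have $F(2l\tau)\le2^{-l}$ for all integers $l\ge0$. Thus
$$f(B)=\int_0^\infty F(r)\,dr\ \le\ 2\tau\sum_{l\ge0}2^{-l}=4\tau\ \le\ 8X^*.$$
Apply (2) with $k=1$ and $\kappa=8$, noting that $\log\log8<1$. $\square$

**Remark.** Theorem 5.10 of [Goel *et al.* 2010] gives value $(1+7\epsilon)X^*$ with cost bound $2C\gamma_\epsilon$, for $\epsilon\le0.2$. To recover this, run our algorithm with $7\epsilon$ in place of $\epsilon$. In this range $(1+\epsilon)^4\le1+7\epsilon$, so $\gamma_{7\epsilon}\le\gamma_\epsilon-\log4$, and also $\gamma_\epsilon>1.7$. The cost before the last greedy step is then at most
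$$C(2+\log\log8+\gamma_{7\epsilon})\le C(\gamma_\epsilon+1.4)<2C\gamma_\epsilon.$$

## 5 Conclusions

For independent non-negative variables, the greedy bound for MINIMUM-ELEMENT follows from one pointwise inequality and one recurrence. The guarantees for the three special classes of distributions then differ only in the thresholds at which Markov's inequality is imposed.

We have not revisited the hardness theorem of [Goel *et al.* 2010] or their lower bound for the greedy algorithm. Our arguments also leave unanswered their question of whether, for fixed $\epsilon$, a polynomial-time algorithm can manage with a constant-factor increase in the budget on polynomially bounded integer domains.

## References

[1] C. Boutsidis, E. Liberty, and M. Sviridenko. Greedy minimization of weakly supermodular set functions. arXiv:1502.06528, 2015.

[2] T. Carnes and D. Shmoys. Primal-dual schema for capacitated covering problems. In *Proc. Conf. on Integer Programming and Combinatorial Optimization (IPCO)*, 2008.

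[3] R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. ACM-SIAM Symp. on Discrete Algorithms (SODA)*, pages 106–115, 2000.

[4] C. Chekuri and K. Quanrud. On approximating (sparse) covering integer programs. In *Proc. ACM-SIAM Symp. on Discrete Algorithms (SODA)*, 2019. arXiv:1807.11538.

[5] V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.*, 4(3):233–235, 1979.

[6] J. D. Esary, F. Proschan, and D. W. Walkup. Association of random variables, with applications. *Ann. Math. Statist.*, 38(5):1466–1474, 1967.

[7] A. Goel, S. Guha, and K. Munagala. How to probe for an extreme value. *ACM Trans. Algorithms*, 7(1), 2010.

[8] E. Hong and M.-J. Kao. Approximation algorithm for vertex cover with multiple covering constraints. In *Proc. Intl. Symp. on Algorithms and Computation (ISAAC)*, article 43, 2018.

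[9] K. Jain, M. Mahdian, E. Markakis, A. Saberi, and V. V. Vazirani. Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. *J. ACM*, 50(6):795–824, 2003.

[10] S. G. Kolliopoulos and N. E. Young. Approximation algorithms for covering/packing integer programs. *J. Comput. Syst. Sci.*, 71(4):495–505, 2005.

[11] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions-I. *Math. Programming*, 14(1):265–294, 1978.

[12] W. Wang, A. Gupta, and J. Williams. Probing to minimize. In *Proc. Innovations in Theoretical Computer Science (ITCS)*, 2022. arXiv:2111.01955.
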